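\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\PS}{P_{\mathrm S}}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sG}{\mathsf G}
\newcommand{\sI}{\mathsf I}
\newcommand{\sM}{\mathsf M}
\newcommand{\sP}{\mathsf P}
\newcommand{\sV}{\mathsf V}

\begin{document}

\title{The Cost of a Public Coordinate Order in\\ Code-Based Message Authentication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

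\begin{abstract}
The subset selector of Liu and Mahdavifar forms an authentication tag by masking $k$ randomly chosen bits of a length-$n$ binary codeword, read in a public order. Its substitution probability is $2^{-k}e^{\Lambda}$, where the loss $\Lambda$ depends on the order. Finding the best order was left open.
We show that, for large $n$ and every linear code with no dual words of weight two or four, every order has $\Lambda=\Omega(\theta+\theta^{4/3}+k\rho)$, where $\theta=k^{5/4}/\sqrt n$ and $\rho$ is the maximum weight imbalance. Hence, the loss of such codes can vanish only if $k=o(n^{2/5})$.
A random order matches this bound up to a constant factor when the code dimension is $O(n\rho^2+\sqrt k)$. So does the cyclic order for duals of Bose--Chaudhuri--Hocquenghem codes of fixed designed distance at least five, when $k\geq\ln^4n$.
The first-order Reed--Muller subcode escapes the bound. We give an explicit order with $\Lambda=\Theta(k/\sqrt n)$ for $2\leq k\leq\sqrt n$, which is optimal up to a constant factor.
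Finally, when $k$ is linear in $n$, every code has linear loss in every order. Consequently, for some $c>0$, every sufficiently long binary word of length $n$ contains some subsequence in at least $(3/2+c)^n$ ways.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{uthentication} codes protect a message against forgery by an adversary of unlimited computing power \cite{gms,simmons}. Liu and Mahdavifar \cite{lm24,lm} proposed to compute the tag with a binary channel encoder that a device already has. The key picks $k$ of the $n$ coordinates of the codeword, and the masked bits in these coordinates are the tag. Of their three selection rules, the \emph{subset selector} has the shortest key. It reads the bits in a fixed public order, which saves about $\log_2k!$ key bits over a secret order.

It is also the one rule for which \cite{lm} gives no formula for the substitution probability $\PS$ in terms of code parameters. The upper bound there is tight for the worst order, but it is never below $1/(k+1)$, whereas the ideal value is $2^{-k}$. Computations at $n=128$ show that the order alone can change $\PS$ by a factor of more than $1000$. The problem of finding the best order and the best code design is posed in \cite[Sec.~VIII]{lm}.

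We study this problem through the \emph{loss} $\Lambda=\ln(2^k\PS)$. We determine the smallest loss up to constant factors for a broad class of codes, and for both families evaluated in \cite{lm}, namely the duals of Bose--Chaudhuri--Hocquenghem (BCH) codes and the first-order Reed--Muller (RM) subcode. Table~\ref{tab:main} gives the results and their ranges. A public order can achieve $\PS=(1+o(1))2^{-k}$ for polynomially long tags. However, the threshold is $n^{2/5}$ for the first family and $n^{1/2}$ for the second.

\begin{table}[t]
\centering
\caption{Loss of the subset selector for large $n$. Here $\theta=k^{5/4}/\sqrt n$, $l_s$ is the dimension, and $\rho$ is the maximum imbalance. A Sidon code has no dual words of weight two or four.}
\label{tab:main}
\begin{tabular}{lllll}
\toprule
Code & Order & Loss $\Lambda$ & Range & Result\\
\midrule
Sidon & every & $\Omega(\theta+\theta^{4/3}+k\rho)$ & all $k$ & Thm.~\ref{thm:sidon}\\
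Sidon & random & $O(\theta+\theta^{4/3}+k\rho+k\sqrt{l_s/n})$ & all $k$ & Thm.~\ref{thm:random}\\
BCH-dual, fixed $t\geq2$ & cyclic or best & $\Theta(\theta+\theta^{4/3})$ & $k\geq\ln^4n$ & Thm.~\ref{thm:bch}\\
First-order RM subcode & folded or best & $\Theta(k/\sqrt n)$ & $2\leq k\leq\sqrt n$ & Thm.~\ref{thm:rm}\\
Every code & every & $\Omega(n)$ & $k=\Omega(n)$ & Thm.~\ref{thm:linear}\\
\bottomrule
\end{tabular}
\end{table}

The exponent $2/5$ has a simple heuristic explanation. Let $p=k/n$. A run of $L$ tag bits comes from about $L/p$ consecutive coordinates, on which a typical codeword has bias $\sqrt{p/L}$. By guessing the local majority, the adversary gains this much per tag bit. The guess must stay aligned with the selected positions, which fluctuate like a random walk, and this costs about $1/L^2$ per tag bit. The two terms balance at $L=p^{-1/3}$, for a total gain of $kp^{2/3}=\theta^{4/3}$. The codeword weights do not reveal this attack.

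\subsection{Related Work}

For a code of maximum imbalance $\rho$, the independent selector has loss exactly $k\ln(1+\rho)$ \cite[Thm.~15]{lm}. The ordered selector is never worse than the subset selector \cite[Thm.~14]{lm}, and its loss on a balanced code is $O(1)$ for $k\leq n/2$ \cite[Prop.~13]{lm}. These are our benchmarks.

The loss of the subset selector is determined by subsequence counts. H\`an, Kiwi, and Pavez-Sign\'e \cite{hkp} characterize the words with nearly uniform counts for patterns of fixed length. Janson and Szpankowski \cite{js} prove limit laws for the count of a single growing pattern in a random word. The range $k=o(n^{2/5})$ appears there as a sufficient condition for asymptotic normality with a random pattern. In contrast, we need multiplicative bounds for all $2^k$ patterns and all codewords at once.

Jeong and Pernice \cite{jp} show that a typical linear-length subsequence of a \emph{random} word occurs exponentially more often than an average pattern. Their proof matches block majorities, as does our attack. For \emph{arbitrary} binary words, Fang \cite{fang} studies the largest number of occurrences of a subsequence and gives the counting lower bound $(3/2)^{n-o(n)}$. Bukh and Saatashvili \cite{bs} treat large alphabets. We know of no earlier exponential improvement of the binary bound.

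Our folded order uses the array form of a maximal-length sequence \cite{ms}. Concatenation with a simplex code is a standard source of small-bias codes \cite{aghp}. The change of variables in the Appendix is in the spirit of the Doss--Sussmann transformation \cite{sussmann}.

\subsection{Our Contributions}

\begin{itemize}
\item \emph{Attacks on every order.} We prove the $n^{2/5}$ barrier for Sidon codes, a $\sqrt n$ barrier for codes with distinct columns or dimension at least $\log_2n+1$, and linear loss at linear tag length for all codes.
\item \emph{A security certificate.} We bound the probabilities of all $2^k$ patterns in terms of the partial sums of the codeword (Theorem~\ref{thm:walk}). All our upper bounds follow from this deterministic inequality.
\item \emph{Optimal orders and code designs.} We match the first two attacks in the ranges stated above. We also give concatenated codes whose loss in a public order is $O(k\sqrt{l_s/n})$ for $k\leq\sqrt{nl_s}$. This is the order of the loss of the independent selector at the Gilbert--Varshamov imbalance $\rho=\Theta(\sqrt{l_s/n})$.
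\end{itemize}

Section~\ref{sec:prelim} defines the loss, and Section~\ref{sec:orders} describes the orders. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:codes} applies them to specific codes, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

In this section, we recall the model and fix notation. We write $f\lesssim g$ if $f\leq Cg$ for an absolute constant $C$, and $f\asymp g$ if this holds in both directions. The value of $C$ may change between occurrences.

\subsection{The Subset Selector}

Let $\C$ be a binary linear code of length $n\geq2$ and dimension $l_s\geq1$, called the authentication subcode in \cite{lm}. Let $1\leq k\leq n$ be the tag length, denoted there by $l_t$. The key consists of a uniform $k$-subset $S=\{s_1<\dots<s_k\}$ of $[n]$ and an independent uniform $k$-bit mask. The tag is the sum of the mask and the restriction of the codeword to $S$.

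We identify each codeword $\mathbf c$ with the word $x\in\{\pm1\}^n$ given by $x_i=(-1)^{c_i}$. A nonzero codeword means one with $\mathbf c\neq\mathbf0$. Write $x_S=(x_{s_1},\dots,x_{s_k})$ and $x(J)=\sum_{i\in J}x_i$. The mask hides $S$ and cancels in the difference of two tags. Therefore, as shown in \cite[Thm.~6]{lm},
\[
\PS=\max_{x\in\C\text{ nonzero}}\ \max_{y\in\{\pm1\}^k}\Pr\{x_S=y\}.
\]
The maximum imbalance $\rho$ is the largest value of $|x([n])|/n$ over nonzero codewords. Throughout,
\[
p:=k/n,\qquad\theta:=k^{5/4}/\sqrt n,\qquad\text{so that}\quad\theta^{4/3}=kp^{2/3}.
\]

\begin{definition}
The code $\C$ is a \emph{Sidon code} if the columns of its generator matrix are distinct and no four of them sum to zero.
\end{definition}

This includes all codes of dual distance at least five. The pairwise sums of columns of a Sidon code are distinct, so $2^{l_s}\geq\binom n2$.

\subsection{The Loss}

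For $x\in\{\pm1\}^n$ and $y\in[-1,1]^k$, define
\begin{equation}
Z(x,y):=\E_S\prod_{j=1}^k(1+y_jx_{s_j}),\qquad\Lambda_k(x):=\ln\max_yZ(x,y).
\label{eq:Z}
\end{equation}
Since $Z$ is multilinear in $y$, the maximum is attained on $\{\pm1\}^k$, where $Z(x,y)=2^k\Pr\{x_S=y\}$. Thus, $0\leq\Lambda_k(x)\leq k\ln2$. Let $\Lambda_k(\C)$ be the maximum of $\Lambda_k(x)$ over nonzero codewords, so that $\PS=2^{-k}e^{\Lambda_k(\C)}$. Let $\Lambda_k^\star(\C)$ be the minimum of $\Lambda_k(\C)$ over all coordinate orders.

\begin{lemma}[Monotonicity]
\label{lem:mono}
The loss $\Lambda_k(x)$ is nondecreasing in $k$.
\end{lemma}
\begin{proof}
Deleting $s_j$ from $S$, for an independent uniform $j\in[k]$, gives a uniform $(k-1)$-subset. For each $j$, a pattern of length $k-1$ arises from two patterns of length $k$. Hence, its probability is at most $2\cdot2^{-k}e^{\Lambda_k(x)}$.
\end{proof}

\section{The Coordinate Orders}
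\label{sec:orders}

In this section, we describe three explicit orders. We will also use a uniformly random order, drawn once and published. None of these orders depends on $k$. The absolute trace of a binary field is denoted by $\Tr$.

\begin{construction}[Cyclic order \cite{lm}]
\label{con:cyclic}
Let $n=2^m$ and $1\leq2t-1<\sqrt n$, and let $\beta$ be primitive in $\F_n$. The extended BCH-dual code $\mathcal B_t$ consists of the functions $\Tr(a_1z+a_3z^3+\dots+a_{2t-1}z^{2t-1})$ with $a_i\in\F_n$. The cyclic order evaluates them at $z=\beta^0,\beta^1,\dots,\beta^{n-2},0$.
\end{construction}

\begin{construction}[Concatenated order]
\label{con:concat}
Let $q\geq4$ be a power of two, and let $\beta$ be primitive in $\F_q$. Take a nonzero $\F_2$-linear outer code in $\F_q^N$ such that each element of $\F_q$ occurs at most $\varepsilon N$ times in each nonzero codeword. Replace every symbol $c$ by the block $(\Tr(c\beta^j))_{j=0}^{q-2}$. The resulting binary code has length $n=N(q-1)$.
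\end{construction}

The smallest valid $\varepsilon$ is the substitution probability of the one-symbol $q$-ary scheme of \cite{dhkw} on the outer code. Note that $\varepsilon\geq1/q$ and $\varepsilon\geq1/N$.

\begin{construction}[Folded order]
\label{con:folded}
Let $n=2^m$ with $m\geq3$, and let $q=2^{\lceil m/2\rceil}$. Let $\beta$ be primitive in $\F_q$, and let $\zeta\in\F_{q^2}$ have order $q+1$. List the elements $\zeta^i\beta^j$, for $0\leq i\leq q$ and $0\leq j\leq q-2$, in lexicographic order of $(i,j)$, followed by $0$. Since $\gcd(q-1,q+1)=1$, this lists $\F_{q^2}$. If $m$ is odd, keep only the elements of a fixed $\F_2$-linear hyperplane. The first-order RM subcode consists of the $\F_2$-linear functionals evaluated along this list.
\end{construction}

\section{Attacks on Every Coordinate Order}
\label{sec:lower}

In this section, we prove three lower bounds under successively weaker assumptions on the code.

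\subsection{The Local-Majority Attack}

\begin{proposition}[Random words]
\label{prop:attack}
Let $x\in\{\pm1\}^n$ be random. Suppose that every product of two or of four distinct entries has mean zero. Then $\E\Lambda_k(x)\gtrsim\theta+\theta^{4/3}$ for $1\leq k\leq n$.
\end{proposition}

\begin{proof}
For fixed sets $J,J'\subseteq[n]$, we have $\E x(J)^2=|J|$ and $\E x(J)^4\leq3|J|^2$. The inequalities of H\"older and Cauchy--Schwarz give
\begin{equation}
\E|x(J)|\geq\sqrt{|J|/3},\qquad\E|x(J)-x(J')|\leq\sqrt{|J\triangle J'|}.
\label{eq:moments}
\end{equation}
In particular, $\E\Lambda_1(x)=\E\ln(1+|x([n])|/n)\gtrsim n^{-1/2}$. By Lemma~\ref{lem:mono}, this settles bounded $k$. The same lemma lets us decrease $k$ by a constant factor. Hence, we may assume that $k\geq k_0$ and $p\leq p_0$, for constants $k_0$ and $p_0$ of our choice.

Let $K$ be a large absolute constant, and set
\[
W=\min\{\sqrt k,Kp^{-1/3}\},\quad L=\lceil KW\rceil,\quad T=L\lceil W^2/L\rceil,\quad M=\lfloor k/L\rfloor.
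\]
After fixing $K$, choose $k_0$ and $p_0$ so that $4\leq L\leq W^2$ and $pL\leq2^{-10}$. Then $W^2\leq T\leq2W^2$.

\emph{Step 1: Blocks.} Put $s_0=0$ and $\tau_b=s_{bL}$. For $1\leq b\leq M$, let $J_b$ be the set of integers strictly between $\tau_{b-1}$ and $\tau_b$. Given $\tau=(\tau_1,\dots,\tau_M)$, the sets $S\cap J_b$ are independent uniform $(L-1)$-subsets.

The gaps of $S$ are exchangeable, so $s_{j+r}-s_j$ has the negative hypergeometric law of $s_r$. With $g=(n+1)/(k+1)\in[1,1/p]$, its mean is $rg$ and its variance is
\[
\frac{r(k+1-r)(n+1)(n-k)}{(k+1)^2(k+2)}\leq rg^2.
\]
Using $\Pr\{s_L=i\}=\binom{i-1}{L-1}\binom{n-i}{k-L}/\binom nk$, we also obtain
\begin{equation}
\E|J_b|\leq\frac Lp,\qquad
\E\frac1{|J_b|^2}\leq\E\frac1{(s_L-1)(s_L-2)}=\frac{\binom{n-2}{k-2}/\binom nk}{(L-1)(L-2)}\leq\frac{4p^2}{L^2}.
\label{eq:J}
\end{equation}

\emph{Step 2: A coarse description of $S$.} For $a\geq0$ with $aT<k$, let $R_a$ be an integer nearest to $(s_{aT}-aTg)/(g\sqrt T)$, with a fixed rule for ties. The vector $R=(R_a)$ is a function of $\tau$, and $R_0=0$. Each increment $R_a-R_{a-1}$ is an integer with second moment at most $4$, so it has bounded entropy. Therefore, in nats,
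\begin{equation}
H(R)\leq Ck/W^2,\qquad\text{and }H(R)=0\text{ if }W=\sqrt k,
\label{eq:entropy}
\end{equation}
where $C$ does not depend on $K$.

Put $\hat\tau_0=0$ and $\hat\tau_b=\lfloor bLg+R_ag\sqrt T\rfloor$, where $a=\lceil bL/T\rceil-1$. The root mean square of $\tau_b-\hat\tau_b$ is at most $g\sqrt T+g\sqrt T/2+1\leq4W/p$. Let $\hat J_b$ consist of the elements of $[n]$ with $\hat\tau_{b-1}<i<\hat\tau_b$. This set depends only on $R$, and
\begin{equation}
\E|J_b\triangle\hat J_b|\leq8W/p.
\label{eq:mismatch}
\end{equation}

\emph{Step 3: The forged pattern.} Fix $x$ and a value of $R$. Let $\sigma_b\in\{\pm1\}$ be the sign of $x(\hat J_b)$, with $\sigma_b=1$ on a tie. Take $y_j=\sigma_b/2$ for $(b-1)L<j<bL$ and $b\leq M$, and $y_j=0$ otherwise. Define
\[
\Pi_b:=\E\Bigl[\prod_{i\in S\cap J_b}(1+\sigma_bx_i/2)\Bigm|\tau\Bigr].
\]
Restrict the expectation in \eqref{eq:Z} to this value of $R$, take logarithms, and apply Jensen's inequality. Averaging the result over $R$ gives
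\begin{equation}
\Lambda_k(x)\geq-H(R)+\sum_{b=1}^M\E_\tau\ln\Pi_b.
\label{eq:guess}
\end{equation}

Let $\delta_b=x(J_b)/|J_b|$, and draw $S\cap J_b$ one element at a time. The mean of the undrawn entries stays within $2(L-1)/|J_b|$ of $\delta_b$. Hence, each factor has conditional mean at least $\max\{1/2,\,1+\sigma_b\delta_b/2-(L-1)/|J_b|\}$. The logarithm is $2$-Lipschitz on $[1/2,\infty)$, and $\ln(1+z)\geq z-z^2$ for $|z|\leq1/2$. Thus,
\[
\ln\Pi_b\geq(L-1)\Bigl(\frac{\sigma_b\delta_b}2-\frac{\delta_b^2}4-\frac{2(L-1)}{|J_b|}\Bigr).
\]

\emph{Step 4: Averaging over $x$.} We have $\sigma_bx(J_b)\geq|x(J_b)|-2|x(J_b)-x(\hat J_b)|$. Average first over $x$, using \eqref{eq:moments}. Then average over $\tau$, using \eqref{eq:J}, \eqref{eq:mismatch}, Jensen's inequality, and Cauchy--Schwarz. For large $K$, this gives
\[
\E\sigma_b\delta_b\geq\sqrt{\frac p{3L}}-2\sqrt{\frac{8W}p}\cdot\frac{2p}L\geq\sqrt{\frac pL}\Bigl(\frac1{\sqrt3}-\frac{12}{\sqrt K}\Bigr)\geq\frac12\sqrt{\frac pL}.
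\]
Since $\E_x\delta_b^2=1/|J_b|$, the two subtracted terms have total mean at most $2L\,\E|J_b|^{-1}\leq4p\leq\frac18\sqrt{p/L}$. Also, $M(L-1)\geq k/4$ and $L\leq2KW$. Hence, \eqref{eq:guess} yields
\[
\E\Lambda_k(x)\geq\frac k{32}\sqrt{\frac p{2KW}}-H(R).
\]
If $W=\sqrt k$, the right side equals $\theta/(32\sqrt{2K})$, and $\theta^{4/3}\leq K^2$. Otherwise, $\theta\geq1$, and by \eqref{eq:entropy} the right side is at least $\theta^{4/3}(1/(46K)-C/K^2)$. For large $K$, the claim follows in both cases.
\end{proof}

\begin{theorem}[The $n^{2/5}$ barrier]
\label{thm:sidon}
There is an absolute constant $n_0$ such that every Sidon code of length $n\geq n_0$ satisfies
\[
\Lambda_k^\star(\C)\gtrsim\theta+\theta^{4/3}+k\rho,\qquad1\leq k\leq n.
\]
\end{theorem}

\begin{proof}
In every order, a uniform codeword satisfies the hypothesis of Proposition~\ref{prop:attack}. The zero codeword contributes at most $k2^{-l_s}\lesssim\theta n^{-3/2}$ to the expectation. For large $n$, this gives the first two terms.

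If $\rho<4p$, then $k\rho\leq4\theta^{4/3}$. Otherwise, take a most imbalanced codeword. Each of $k$ draws without replacement gives its majority value with conditional probability at least $(1+\rho)/2-p$. Hence, $\Lambda_k(\C)\geq k\ln(1+\rho/2)\geq k\rho/4$.
\end{proof}

\subsection{The Pair Attack}

\begin{proposition}[The $\sqrt n$ barrier]
\label{prop:pair}
Suppose that the generator matrix of $\C$ has distinct columns, or that $l_s\geq\log_2n+1$. Then $\Lambda_k^\star(\C)\gtrsim\min\{1,k/\sqrt n\}$ for $2\leq k\leq n$.
\end{proposition}

\begin{proof}
Fix an order, and consider the four pattern probabilities of a word $x$ at tag length two. They satisfy
\[
P_{+-}-P_{-+}=\sum_{i=1}^n\frac{(n+1-2i)x_i}{n(n-1)},\qquad P_{++}-P_{--}=\frac{x([n])}n.
\]
If the columns are distinct, the first difference has mean square $(n+1)/(3n(n-1))$ over $\C$, and it vanishes at the zero codeword. If $l_s\geq\log_2n+1$, the second has mean square at least $1/n$, of which the zero codeword contributes at most $1/(2n)$. In either case, some nonzero codeword has two probabilities that differ by at least $1/\sqrt{3n}$. Its most likely pattern $u$ then has probability at least $1/4+1/(7\sqrt n)$.

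Now let $k=2h\leq\max\{2,\sqrt n/28\}$, and generate $S$ by drawing $h$ disjoint pairs in turn. The first draw is unrestricted, and at each later draw at most a fraction $2k/n$ of all pairs is excluded. Thus, every pair shows $u$ with probability at least $(1/4+1/(14\sqrt n))^h$. The induced ordered partition of the ranks $1,\dots,k$ into pairs is independent of $S$. Given this partition, the event says that $x_S$ equals one specific pattern. Hence, $\Lambda_k(x)\geq h\ln(1+2/(7\sqrt n))$. Lemma~\ref{lem:mono} covers the other values of $k$.
\end{proof}

\subsection{Tags of Linear Length}

The last bound holds for every individual word. It uses the fact that sampling without replacement has less variance than independent sampling.

\begin{theorem}[Linear loss]
\label{thm:linear}
For every integer $r\geq2$, there is $c_r>0$ such that $\Lambda_k(x)\geq c_rn$ for all sufficiently large $n$, all $x\in\{\pm1\}^n$, and $n/r\leq k\leq n$. Consequently, for some $c>0$, every binary word of sufficiently large length $n$ contains some subsequence in at least $(3/2+c)^n$ ways.
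\end{theorem}

\begin{proof}
We first show that, for large $k$, every word of length $n=rk$ has $\Lambda_k(x)\geq k^{1/5}$. Suppose that this fails along a sequence with $k\to\infty$. Then $Y=x_S$ has density at most $\exp(k^{1/5})$ with respect to the uniform law. Its relative entropy is therefore at most $k^{1/5}$.

Take $\lfloor k/L\rfloor$ consecutive blocks of $Y$ of length $L=\lceil k^{3/4}\rceil$. Relative entropy with respect to a product law is superadditive, so some block $b$ has relative entropy $o(1)$. Let $\Sigma$ be the sum of its entries. By Pinsker's inequality and the central limit theorem, $\Sigma/\sqrt L$ converges in law to a standard normal variable.

Let $\Sigma'=x(S\cap I)$, where $I=((b-1)Lr,bLr]$. This is the sum of $Y$ over a random interval of ranks. By Chebyshev's inequality, its endpoints are within $k^{0.51}$ of $(b-1)L$ and $bL$ with probability $1-o(1)$. Consider the event that some interval of $Y$ of length at most $k^{0.51}$ has a sum exceeding $k^{0.37}$ in absolute value. By Hoeffding's inequality and the density bound, its probability is at most $2k^2\exp(k^{0.2}-k^{0.23}/2)=o(1)$. Hence, $|\Sigma-\Sigma'|\leq2k^{0.37}=o(\sqrt L)$ with probability $1-o(1)$. It follows that $\Sigma'/\sqrt L$ also has a standard normal limit.

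However, the variance formula for sampling without replacement gives
\[
\operatorname{Var}\Sigma'\leq p(1-p)\frac n{n-1}|I|=(1-1/r+o(1))L.
\]
This is a contradiction, since variance is lower semicontinuous under convergence in law.

Now fix $k_1$ so large that the bound just proved holds and $k_1^{1/5}\geq1+\ln(n_1+1)$, where $n_1=rk_1$. Split an arbitrary word of length $n$ into $M=\lfloor n/n_1\rfloor$ blocks of length $n_1$ and a remainder. Select each coordinate independently with probability $1/r$. With probability at least $(n_1+1)^{-M}2^{-n_1}$, each block receives exactly $k_1$ points and the remainder receives none. Conditioning on a total of $Mk_1$ points only increases this probability. Given the event, the selections in the blocks are independent and uniform. Concatenating their most likely patterns gives $\Lambda_{Mk_1}(x)\geq M-n_1$. Since $Mk_1\leq n/r$, Lemma~\ref{lem:mono} proves the first assertion.

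For $k=\lceil n/3\rceil$, some pattern therefore occurs at least $e^{c_3n}2^{-k}\binom nk\gtrsim e^{c_3n}(3/2)^n/\sqrt n$ times.
\end{proof}

\section{Upper Bounds from Partial Sums}
\label{sec:upper}

In this section, we bound the loss of a word in terms of its walk of partial sums. We split the walk into a part of small total variation and a small remainder.

\subsection{A Bound for Every Word}

Fix $n$ and $k$. For a word $z\in\{\pm1\}^N$, let $X_i=z_1+\dots+z_i$ for $0\leq i\leq N$. For any decomposition $X_i=F_i+D_i$ into real sequences, define
\begin{align*}
U&:=kp+p\max_i|D_i|+p\sum_{i=1}^N|F_i-F_{i-1}|+p^2\sum_{i=0}^N\frac{|D_i|}{\sqrt{1+pi}},\\
Q&:=p^3\sum_{i=0}^ND_i^2.
\end{align*}
Let $\eta(z)$ be the infimum of $U+Q+\sqrt Q$ over all decompositions.

\begin{theorem}[Partial-sum bound]
\label{thm:walk}
Let $x'$ consist of the first $\lfloor n/2\rfloor$ entries of $x\in\{\pm1\}^n$. Let $x''$ consist of the remaining entries in reverse order. Then
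\[
\Lambda_k(x)\lesssim\eta(x')+\eta(x'').
\]
\end{theorem}

The proof is in the Appendix. We use the theorem through the following two consequences.

\begin{corollary}[Fourth-moment criterion]
\label{cor:four}
Suppose that the walk of $x\in\{\pm1\}^n$ has a decomposition with
\[
\sum_i|F_i-F_{i-1}|\lesssim\varepsilon n,\qquad\max_i|D_i|\lesssim\varepsilon n,\qquad\sum_iD_i^4\lesssim d^4n.
\]
Then $\Lambda_k(x)\lesssim k\varepsilon+kp+\kappa+\kappa^2$, where $\kappa=pd\sqrt k$.
\end{corollary}

\begin{proof}
The decomposition induces one for each of $x'$ and $x''$, with the same bounds. Cauchy--Schwarz gives $Q\lesssim p^3nd^2=\kappa^2$. By H\"older's inequality, the last term of $U$ is at most a constant times
\[
p^2\varepsilon n+p^2dn^{1/4}\Bigl(\sum_{i=1}^n(pi)^{-2/3}\Bigr)^{3/4}\lesssim k\varepsilon+\kappa.
\]
The other terms of $U$ are $O(kp+k\varepsilon)$.
\end{proof}

\begin{proposition}[Window criterion]
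\label{prop:window}
Extend $x\in\{\pm1\}^n$ periodically, and let $X$ be its walk. Suppose that $a\geq1$ and $\gamma>0$ satisfy, for all $1\leq\ell\leq n$,
\begin{equation}
\frac1n\sum_{i=0}^{n-1}(X_{i+\ell}-X_i)^2\leq a^2\ell+\gamma^2\ell^2,\qquad\max_i|X_{i+\ell}-X_i|\leq\gamma n.
\label{eq:window}
\end{equation}
Then $\Lambda_k(x)\lesssim a\theta+(a\theta)^{4/3}+k\gamma$ for $1\leq k\leq n$.
\end{proposition}

\begin{proof}
The hypothesis is invariant under reversal, so it suffices to bound $\eta$ for a prefix of length at most $\lceil n/2\rceil$. Set
\[
B=\tfrac18\min\{n/\sqrt k,\ a^{-2/3}p^{-4/3},\ a^2/\gamma^2\}.
\]
The claimed bound has the same order as $ak/\sqrt B$. It is trivial if $B<1$, so assume $B\geq1$.

Let $M=\lceil2n/B\rceil$ and $\lambda=B/M$. Note that $p\lambda\leq pB^2/n\leq1$. Starting at $0$, form consecutive intervals $I_1,\dots,I_{M+1}$ of lengths $\ell_b=\lceil\lambda b\rceil\leq3B$. The first $M$ cover the prefix, and their total length is $O(n)$. On each $I_b$, let $F$ be the mean of $X$ over $I_b$. Then $\max|D_i|\leq\gamma n$. For $b\leq M$, define $v_b\geq0$ by
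\[
v_b^2=\ell_b^{-2}\sum_{i,i'\in I_b\cup I_{b+1}}(X_i-X_{i'})^2.
\]
By Jensen's inequality, the jump of $F$ from $I_b$ to $I_{b+1}$ is at most $v_b$. Also, $\sum_{I_b}D_i^2\leq\ell_bv_b^2$ and $\sum_{I_b}|D_i|\leq\ell_bv_b$.

For $h\leq b<2h$, both $\ell_b$ and $\ell_{b+1}$ lie in $[\ell_h,2\ell_h]$. Each pair $(i,i')$ occurs for at most two values of $b$. Thus, with $b\leq M$ in the sum, \eqref{eq:window} gives
\[
\sum_{h\leq b<2h}v_b^2\lesssim\frac n{\ell_h^2}\sum_{\ell\leq4\ell_h}(a^2\ell+\gamma^2\ell^2)\lesssim n(a^2+\gamma^2B)\lesssim a^2n.
\]
We have $D=0$ on intervals of length one, and $\ell_b\leq2\lambda b$ on the others. Summing over powers of two $h\leq M$ gives
\[
\sum_bv_b\lesssim a\sqrt{nM}\lesssim\frac{an}{\sqrt B},\qquad\sum_iD_i^2\lesssim a^2nB.
\]
If $\ell_b\geq2$ and $i\in I_b$, then $i\geq\lambda b(b-1)/2$, and so $p\ell_b\leq2p\lambda b\lesssim\sqrt{1+pi}$. The last term of $U$ is therefore $O(p\sum_bv_b)$. We conclude that
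\[
U\lesssim kp+k\gamma+ak/\sqrt B,\qquad Q\lesssim a^2p^3nB\leq\min\{(a\theta)^2,(a\theta)^{4/3}\}.
\]
Since $kp\leq\theta^{4/3}$, Theorem~\ref{thm:walk} completes the proof.
\end{proof}

\subsection{Random Orders}

\begin{theorem}[Random order]
\label{thm:random}
Put any code $\C$ in a uniformly random order. With probability at least $1-1/n$, for all $1\leq k\leq n$,
\[
\Lambda_k(\C)\lesssim\theta+\theta^{4/3}+k\rho+k\sqrt{(l_s+\ln n)/n}.
\]
\end{theorem}

\begin{proof}
Fix a nonzero codeword with mean $\rho_0$, so that $|\rho_0|\leq\rho$. Its random rearrangement is distributed as $n$ independent signs of mean $\rho_0$, conditioned on an event of probability at least $1/(n+1)$. We first work with the independent signs $x_i$, and put $\xi_i=x_i-\rho_0$.

Let $\mathbf K_\ell$ be the circulant matrix that computes all cyclic window sums of length $\ell$. The function $\|\mathbf K_\ell\xi\|_2$ is convex and $\ell$-Lipschitz in $x$, with mean at most $\sqrt{n\ell}$. A convex $\ell$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $\ell\sqrt{8u}$ with probability at most $e^{-u}$ \cite[Thm.~6.10]{blm}. By Hoeffding's inequality, each window sum of $\xi$ exceeds $\sqrt{2nu}$ in absolute value with probability at most $2e^{-u}$.

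Take $u=l_s+6\ln n$. After conditioning and a union bound over codewords, lengths, and windows, the failure probability is at most $2^{l_s}(n+1)(n+2n^2)e^{-u}\leq1/n$. Outside this event, every nonzero codeword satisfies \eqref{eq:window} with $a=\sqrt2$ and $\gamma=\sqrt2(\rho+\sqrt{8u/n})$.
\end{proof}

Sidon codes have $l_s\gtrsim\ln n$, and $k\sqrt{l_s/n}=\theta$ when $l_s=\sqrt k$. Hence, Theorems~\ref{thm:sidon} and~\ref{thm:random} give the following.

\begin{corollary}[The best order for Sidon codes]
\label{cor:best}
For Sidon codes with $n\geq n_0$ and $l_s=O(n\rho^2+\sqrt k)$,
\[
\Lambda_k^\star(\C)=\Theta\Bigl(\frac{k^{5/4}}{n^{1/2}}+\frac{k^{5/3}}{n^{2/3}}+k\rho\Bigr).
\]
A random order attains this bound with probability at least $1-1/n$.
\end{corollary}

\section{BCH-Dual, Concatenated, and Reed--Muller Codes}
\label{sec:codes}

In this section, we analyze the explicit orders of Section~\ref{sec:orders}.

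\subsection{BCH-Dual Codes}

\begin{theorem}[Optimality of the cyclic order]
\label{thm:bch}
In the cyclic order,
\[
\Lambda_k(\mathcal B_t)\lesssim t\theta+(t\theta)^{4/3}+tk\ln n/\sqrt n.
\]
Fix $t\geq2$, and let $n\to\infty$. For $\ln^4n\leq k\leq n$, both this loss and $\Lambda_k^\star(\mathcal B_t)$ are $\Theta(\theta+\theta^{4/3})$. Moreover, some order achieves $\PS=(1+o(1))2^{-k}$ if and only if $k=o(n^{2/5})$.
\end{theorem}

\begin{proof}
Weil's bound \cite[Ch.~II]{schmidt} states that
\[
\Bigl|\sum_{z\in\F_n^*}\chi(z)(-1)^{\Tr f(z)}\Bigr|\leq(\deg f)\sqrt n
\]
for every polynomial $f$ of odd degree and every multiplicative character $\chi$. Let $x^\circ$ consist of the first $n-1$ entries of a nonzero codeword $x$. Then all unnormalized discrete Fourier coefficients of $x^\circ$ are at most $2t\sqrt n$ in modulus.

By Parseval's identity, the squares of the cyclic window sums of $x^\circ$ of length $\ell\leq n-1$ add up to at most $4t^2n\ell$. The normalized Fourier coefficients of an interval have absolute sum $O(\ln n)$, so each window sum is $O(t\sqrt n\ln n)$. A cyclic window of $x$ is a cyclic window of $x^\circ$, possibly together with the last entry. For a given length, each window of $x^\circ$ arises at most twice. Hence, \eqref{eq:window} holds with $a\asymp t$ and $\gamma\asymp t\ln n/\sqrt n$. This proves the upper bound, whose last term is at most $t\theta$ for $k\geq\ln^4n$.

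If four distinct elements $z_1,\dots,z_4$ of $\F_n$ sum to zero, their cubes sum to $(z_1+z_2)(z_1+z_3)(z_2+z_3)\neq0$. Thus, $\mathcal B_t$ is a Sidon code for $t\geq2$, and Theorem~\ref{thm:sidon} gives the lower bound.
\end{proof}

For comparison, $\rho=O(t/\sqrt n)$ for these codes. For fixed $t$, the independent selector therefore has vanishing loss whenever $k=o(\sqrt n)$.

\subsection{Concatenated Codes}

The attack in Proposition~\ref{prop:attack} profits from a small bias on most intervals. Construction~\ref{con:concat} avoids it by placing nearly all of the bias in a few blocks.

\begin{lemma}[Decomposition of a concatenated word]
\label{lem:concat}
In Construction~\ref{con:concat}, the walk of every nonzero codeword has a decomposition with $\sum_i|F_i-F_{i-1}|\lesssim\varepsilon n$, $\max_i|D_i|\lesssim\varepsilon n$, and $\sum_iD_i^4\lesssim\varepsilon q^3n$.
\end{lemma}

\begin{proof}
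The sequence $h_j=(-1)^{\Tr\beta^j}+1/(q-1)$ has period $q-1$ and mean zero. Let $G$ be the periodic sequence of mean zero with $G_{j+1}-G_j=h_j$. Nontrivial Gauss sums have modulus $\sqrt q$. Hence, the normalized Fourier coefficient of $G$ at frequency $r$, where $0<|r|<q/2$, has modulus at most $\sqrt q/(4|r|)$. Since $\sum_{r\geq1}r^{-4/3}$ converges, the Hausdorff--Young inequality shows that the mean of $G_j^4$ is $O(q^2)$.

On a block with symbol zero, set $D=0$. On a block with symbol $\beta^s$, set $D=G_{s+j}-G_s$ after $j$ entries. Then $D$ vanishes at block ends, and $|D_i|\leq q\lesssim\varepsilon n$. The sequence $F=X-D$ varies by $q-1$ on a zero block and by $1$ on every other block. Its total variation is at most $\varepsilon n+N\lesssim\varepsilon n$. Finally, each $s$ occurs at most $\varepsilon N$ times, so
\[
\sum_iD_i^4\leq\varepsilon N\sum_{s,j}(G_{s+j}-G_s)^4\lesssim\varepsilon Nq^4\lesssim\varepsilon q^3n.
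\]
\end{proof}

\begin{theorem}[Concatenated codes]
\label{thm:concat}
Construction~\ref{con:concat} satisfies $\Lambda_k(\C)\lesssim k\varepsilon$ for $1\leq k\leq N$.
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:four} with $d^4=\varepsilon q^3$. Since $\varepsilon q\geq1$, we have $d^2\leq\varepsilon q^2$ and $p\leq1/(q-1)\lesssim\varepsilon$. Also, $k/N\leq\min\{1,k\varepsilon\}$. Hence, $\kappa^2\lesssim k\varepsilon(k/N)^2\leq\min\{k\varepsilon,(k\varepsilon)^2\}$.
\end{proof}

For instance, let the outer code evaluate on $\F_q$ all polynomials of degree at most $2t<q$ with zero constant term. Then $N=q$, $\varepsilon=2t/q$, and $l_s=2t\log_2q\geq t\log_2n$. This explicit code has the dimension scaling of $\mathcal B_t$, but its loss is $O(tk/\sqrt n)$ for all $k\leq\sqrt n$.

As a second example, let $q\geq8$, $l_s\geq\log_2q$, and $N=ql_s$. Choose a uniformly random linear map $\F_2^{l_s}\to\F_q^N$. By the Chernoff bound, a given symbol occurs at least $6l_s$ times in the image of a given nonzero source with probability at most $2^{-6l_s}$. A union bound gives an outer code with $\varepsilon=6/q<1$, which therefore has dimension $l_s$. The binary code has length $n=l_sq(q-1)$ and loss $O(k\sqrt{l_s/n})$ for all $k\leq\sqrt{nl_s}$.

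\subsection{The First-Order RM Subcode}

\begin{theorem}[Optimality of the folded order]
\label{thm:rm}
Let $\C$ be the first-order RM subcode of length $n=2^m\geq8$ in the folded order. Then
\[
\Lambda_k(\C)\asymp\Lambda_k^\star(\C)\asymp k/\sqrt n,\qquad2\leq k\leq\sqrt n.
\]
As $n\to\infty$, some order achieves $\PS=(1+o(1))2^{-k}$ if and only if $k=o(\sqrt n)$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:pair} gives the lower bounds. For the upper bound, first let $m$ be even. A nonzero functional on $\F_{q^2}$ has the form $z\mapsto\Tr(\alpha z)$ with $\alpha\neq0$. At $\zeta^i\beta^j$, it equals the trace from $\F_q$ of $c_i\beta^j$, where
\[
c_i=\alpha\zeta^i+\alpha^q\zeta^{-i}\in\F_q.
\]
The equation $c_i=c$ is quadratic in $\zeta^i$, so each symbol occurs at most twice. Apart from its last entry, the word thus comes from Construction~\ref{con:concat} with $N=q+1$ and $\varepsilon=2/(q+1)$. Absorbing the last entry into $F$, Lemma~\ref{lem:concat} gives
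\begin{equation}
\sum_i|F_i-F_{i-1}|\lesssim q,\qquad\max_i|D_i|\lesssim q,\qquad\sum_iD_i^4\lesssim q^4.
\label{eq:rm}
\end{equation}

If $m$ is odd, a nonzero functional on the hyperplane has two extensions to $\F_{q^2}$, both nonzero. Their signs agree on the hyperplane and are opposite outside it. Hence, the walk of the codeword is the average of their two walks, read at the retained positions. Averaging and restricting the two decompositions preserves \eqref{eq:rm}.

In both cases, $q\asymp\sqrt n$. Corollary~\ref{cor:four} applies with $\varepsilon=n^{-1/2}$ and $d=n^{1/4}$, so $\kappa=(k/\sqrt n)^{3/2}$. For $k\leq\sqrt n$, every term of its bound is $O(k/\sqrt n)$.
\end{proof}

In the canonical order, the same code has $\PS\geq1/(k+1)$ \cite{lm}. Reordering it lowers $\PS$ to $O(2^{-k})$ for all $k\leq\sqrt n$, with no additional key bits.

\section{Conclusion}
\label{sec:conclusion}

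In this paper, we determined the loss of the best public order up to constant factors in three settings: Sidon codes of dimension $O(n\rho^2+\sqrt k)$, BCH-dual codes with fixed $t\geq2$ and $k\geq\ln^4n$, and the first-order RM subcode with $2\leq k\leq\sqrt n$. The design principle that emerges is that dual words of weight two or four are necessary for vanishing loss beyond $k=n^{2/5}$.

The constants are not optimized, so the bounds do not replace exact computation at short lengths. It remains open whether the dimension condition in Corollary~\ref{cor:best} can be removed. Another open problem is to find the largest $k$ for which a single binary word of length $n$ can have vanishing loss.

\appendix[Proof of Theorem~\ref{thm:walk}]

If $p>1/2$, then $U\geq k/2$ and the theorem is trivial. Assume $p\leq1/2$. Let $b_N$ be the binomial mass function with parameters $N$ and $p$. We use the standard estimates $\max_jb_N(j)\lesssim(1+pN)^{-1/2}$ and $b_n(k)\gtrsim k^{-1/2}$.

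Let $z\in\{\pm1\}^N$ and $y\in[-1,1]^{\mathbb Z}$. In this appendix, let $S=\{s_1<s_2<\cdots\}$ contain each element of $[N]$ independently with probability $p$. Define
\[
f(j):=\E\Bigl[\mathbf1\{|S|=j\}\prod_{i=1}^{|S|}(1+y_iz_{s_i})\Bigr].
\]
We will prove that, with $\eta=\eta(z)$,
\begin{equation}
\|f-b_N\|_{\ell^2}\lesssim(1+pN)^{-1/4}\,\eta\,e^{C\eta}.
\label{eq:half}
\end{equation}

This implies the theorem. Indeed, let $f'$ correspond to $x'$ and $(y_1,\dots,y_k)$, and let $f''$ correspond to $x''$ and $(y_k,\dots,y_1)$, with both patterns extended by zeros. Splitting according to the number of points in the first half gives
\[
b_n(k)Z(x,y)=\sum_jf'(j)f''(k-j).
\]
With the two binomial mass functions in place of $f'$ and $f''$, the sum equals $b_n(k)$. Each of these has $\ell^2$ norm $O(k^{-1/4})$. Put $\bar\eta=\eta(x')+\eta(x'')$. Then \eqref{eq:half} and Cauchy--Schwarz give $|Z(x,y)-1|\lesssim\bar\eta e^{C\bar\eta}$, and so $\Lambda_k(x)\lesssim\bar\eta$.

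To prove \eqref{eq:half}, it suffices to fix a decomposition $X=F+D$ and take $\eta=U+Q+\sqrt Q$.

\emph{Step 1: Truncation.} Let $d_i$ be the point of $[-1/p,1/p]$ nearest to $D_i$, and put $u_i=z_i-(d_i-d_{i-1})$. Then $p|u_i|\leq3$. If neither $D_{i-1}$ nor $D_i$ is truncated, then $u_i=F_i-F_{i-1}$. In all cases, $|u_i|\leq1+|D_i-D_{i-1}|\leq2+|F_i-F_{i-1}|$. At most $p^2\sum_iD_i^2$ indices are truncated. Hence,
\begin{equation}
r_i:=p|u_i|+p^2+p^3d_{i-1}^2\qquad\text{satisfies}\qquad\sum_{i=1}^Nr_i\lesssim U+Q.
\label{eq:r}
\end{equation}

\emph{Step 2: Operators and norms.} For $\psi:\mathbb Z\to\mathbb R$, define
\[
\nabla\psi(j)=\psi(j+1)-\psi(j),\qquad\sV\psi(j)=y_{j+1}\psi(j+1).
\]
Put $\sA=\sI+p\nabla$ and $\sM_i=\sA+pz_i\sV$. Since $\sM_i\psi(j)=(1-p)\psi(j)+p(1+y_{j+1}z_i)\psi(j+1)$, we have
\begin{equation}
\sum_j(f(j)-b_N(j))\psi(j)=\bigl((\sM_1\cdots\sM_N-\sA^N)\psi\bigr)(0).
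\label{eq:transfer}
\end{equation}

Let $w_0(j)=2^{-|j|}/3$, and let $w_i=w_0*b_i$. Each $w_i$ is a log-concave probability mass function, and its consecutive values have ratio in $[1/2,2]$. Also, $\mu_i:=\max_jw_i(j)\lesssim(1+pi)^{-1/2}$ and $w_i\geq w_{i-1}/2$. Let $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$ be the inner product and norm of $L^2(w_i)$. The shift and $\sV$ have operator norm at most $\sqrt2$ on each of these spaces. The variance formula for a two-point distribution gives
\begin{equation}
\|\sA\psi\|_{i-1}^2=\|\psi\|_i^2-p(1-p)\|\nabla\psi\|_{i-1}^2.
\label{eq:dissipation}
\end{equation}

\emph{Step 3: A change of variables.} Let $\sG_i=\exp(-pd_i\sV)$ and $[\sV,\nabla]=\sV\nabla-\nabla\sV$. In this step, $O(\cdot)$ refers to the operator norm, uniformly over all the spaces $L^2(w_j)$. With $\alpha=pd_{i-1}\in[-1,1]$, we have
\[
\sG_{i-1}^{-1}\sM_i\sG_i=e^{\alpha\sV}\,\sM_ie^{-p(z_i-u_i)\sV}\,e^{-\alpha\sV}.
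\]
Expanding the exponentials gives
\[
\sM_ie^{-p(z_i-u_i)\sV}=\sI+p\nabla+O(p|u_i|+p^2),\qquad
e^{\alpha\sV}\nabla e^{-\alpha\sV}=\nabla+\alpha[\sV,\nabla]+O(\alpha^2).
\]
Therefore,
\begin{equation}
\sG_{i-1}^{-1}\sM_i\sG_i=\sA+\sP_i,\qquad\sP_i=p^2d_{i-1}[\sV,\nabla]+O(r_i).
\label{eq:gauge}
\end{equation}
In particular, $\sM_1\cdots\sM_N=\sG_0\sB\sG_N^{-1}$, where $\sB=(\sA+\sP_1)\cdots(\sA+\sP_N)$.

\emph{Step 4: The commutator.} Fix $w=w_i$ and $\mu=\mu_i$, and omit the index from the norm. We claim that
\begin{equation}
|\langle\phi,[\sV,\nabla]\psi\rangle|\lesssim\|\phi\|\|\nabla\psi\|+\|\nabla\phi\|\|\psi\|+\mu\|\phi\|\|\psi\|.
\label{eq:comm}
\end{equation}
The term $\langle\phi,\sV\nabla\psi\rangle$ obeys this bound directly. Summation by parts gives
\[
|\langle\phi,\nabla\sV\psi\rangle|\leq\sum_j\bigl(w(j+1)|\nabla\phi(j)|+|\nabla w(j)||\phi(j)|\bigr)|\psi(j+2)|.
\]
Put $h(j)=|\phi(j)\psi(j+2)|$. By Cauchy--Schwarz, $\sum wh\lesssim\|\phi\|\|\psi\|$ and $\sum w|\nabla h|\lesssim\|\phi\|\|\nabla\psi\|+\|\nabla\phi\|\|\psi\|$. Thus, it suffices to show that
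\begin{equation}
\sum|\nabla w|\,h\lesssim\sum w|\nabla h|+\mu\sum wh.
\label{eq:hardy}
\end{equation}

Let $j_0$ be a mode of $w$. Bound $h(j)$ by $h(j_0)$ plus the sum of $|\nabla h|$ between $j_0$ and $j$. Since $w$ is monotone on each side of $j_0$, interchanging the sums gives
\[
\sum|\nabla w|\,h\leq2\mu h(j_0)+2\sum w|\nabla h|.
\]
Next, let $\Gamma=\{j:w(j)\geq\mu/2\}$, which is an interval. Log-concavity gives $w(j_0\pm j)\leq\mu2^{-\lfloor j/|\Gamma|\rfloor}$ for $j\geq0$. Hence, $1\leq4\mu|\Gamma|$, and $\Gamma$ has mass at least $1/8$. Every $j\in\Gamma$ satisfies $h(j_0)\leq h(j)+(2/\mu)\sum w|\nabla h|$. Averaging over $\Gamma$ with weights $w$ yields $\mu h(j_0)\leq8\mu\sum wh+2\sum w|\nabla h|$. This proves \eqref{eq:hardy} and \eqref{eq:comm}.

\emph{Step 5: An energy estimate.} Let $\omega=\max\{1,1/\eta\}$, and fix $\psi\in\ell^2(\mathbb Z)$. Starting from $\phi_N=\psi$ and $e_N=0$, define
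\[
\phi_{i-1}=\sA\phi_i,\qquad e_{i-1}=\sA e_i+\sP_ig_i,\qquad\text{where }g_i=e_i+\omega\phi_i.
\]
Then $g_{i-1}=(\sA+\sP_i)g_i$, so $e_0=\omega(\sB-\sA^N)\psi$. Put
\[
\Psi_i=\|\phi_i\|_i^2+\|e_i\|_i^2,\qquad\Delta_i=\|\nabla\phi_i\|_{i-1}^2+\|\nabla e_i\|_{i-1}^2.
\]
By \eqref{eq:dissipation},
\[
\Psi_{i-1}\leq\Psi_i-\tfrac p2\Delta_i+2\langle\sA e_i,\sP_ig_i\rangle_{i-1}+\|\sP_ig_i\|_{i-1}^2.
\]
The operator $\sA$ is bounded and commutes with $\nabla$. Hence, \eqref{eq:gauge} and \eqref{eq:comm} give
\begin{align*}
|\langle\sA e_i,\sP_ig_i\rangle_{i-1}|&\lesssim\omega p^2|d_{i-1}|\bigl(\sqrt{\Psi_i\Delta_i}+\mu_{i-1}\Psi_i\bigr)+\omega r_i\Psi_i,\\
\|\sP_ig_i\|_{i-1}^2&\lesssim\omega^2(p^4d_{i-1}^2+r_i^2)\Psi_i.
\end{align*}
By the arithmetic--geometric mean inequality, the contribution containing $\sqrt{\Psi_i\Delta_i}$ is at most $\frac p2\Delta_i+C\omega^2p^3d_{i-1}^2\Psi_i$. Using also $1+Cv+Cv^2\leq e^{C'v}$ for $v=\omega r_i\geq0$, we obtain
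\[
\Psi_{i-1}\leq\Psi_i\exp\bigl(C(\omega r_i+\omega p^2|d_{i-1}|\mu_{i-1}+\omega^2p^3d_{i-1}^2)\bigr).
\]
By \eqref{eq:r}, the exponents sum to $O(\omega U+\omega^2Q)$. This is $O(1+\eta)$ by the choice of $\omega$. Since $1/\omega\leq\eta$, it follows that
\begin{equation}
\|(\sB-\sA^N)\psi\|_0\lesssim\eta e^{C\eta}\|\psi\|_N.
\label{eq:B}
\end{equation}

\emph{Step 6: Conclusion.} By \eqref{eq:dissipation}, $\|\sA^N\psi\|_0\leq\|\psi\|_N$. The operators $\sG_0-\sI$ and $\sG_N^{-1}-\sI$ have norm $O(p\max_i|d_i|)$, which is $O(\min\{1,\eta\})$. Hence, \eqref{eq:B} also holds with $\sG_0\sB\sG_N^{-1}=\sM_1\cdots\sM_N$ in place of $\sB$. Every function $\phi$ satisfies $|\phi(0)|\leq\sqrt3\|\phi\|_0$, and $\|\psi\|_N\leq\sqrt{\mu_N}\|\psi\|_{\ell^2}$. Thus, \eqref{eq:transfer} is $O(\eta e^{C\eta}\sqrt{\mu_N}\|\psi\|_{\ell^2})$. Taking $\psi=f-b_N$ proves \eqref{eq:half}.\hfill$\blacksquare$

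\end{document}
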